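# Can the best weights of a misspecified propensity score model be matched in polynomial time?

Claude

*Autonomous unpublished manuscript*

## Abstract

When a propensity score model is wrong, the resulting weights depend on the loss used to fit it. Katsumata (2024) argued for the Kullback–Leibler divergence between true and fitted weights. That loss is not convex, and its guarantees concern a global minimizer that the available algorithm need not find. I study this problem for $n$ units and $d$ covariates, with arbitrary true scores and with fitted scores confined to a fixed interval inside $(0,1)$. For intervals symmetric about one half, finding nearly optimal logistic coefficients is NP-hard. Nevertheless, a polynomial-time procedure that leaves the model matches their divergence in expectation, with leading constant one and remainder $O(d^k\log n/n)$. The exponent $k$ depends only on the interval, and equals two when the fitted scores are at most one half. More generally, one polynomial-time weighting matches the best single-index model under every Bregman criterion at once, up to a vanishing remainder, provided that links and criteria obey fixed smoothness and nondegeneracy bounds. For statistical query algorithms, growth of the exponent with the width of the interval is unavoidable.

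**Keywords:** computational complexity; distribution balancing; inverse probability weighting; model misspecification; single-index models

## 1. Introduction

Inverse probability weighting is a standard way to handle missing outcomes and to estimate causal effects. It requires a propensity score model, and that model is seldom correct. Under misspecification, the fitting method determines the limit of the weights. Researchers must therefore choose among maximum likelihood, the covariate balancing propensity score (Imai and Ratkovic, 2014), entropy balancing (Hainmueller, 2012), calibrated weighting (Tan, 2020), and other tailored losses (Zhao, 2019; Plaud *et al.*, 2026).

Katsumata (2024) offered a principled choice. His distribution balancing weighting (DBW) minimizes the Kullback–Leibler (KL) divergence between the true and fitted weights. This divergence measures imbalance in the whole covariate distribution, and it bounds both bias and mean squared error. However, the loss is not convex in the logistic coefficients. His algorithm reaches a stationary point, whereas the optimality statements concern the global minimum. Whether the promised balance can be computed is left unanswered, and the same question arises for any loss that is not convex in the index.

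This paper answers the question for models whose fitted scores stay away from zero and one. Suppose that the logistic index must lie in $[-\Lambda,\Lambda]$ for a fixed $\Lambda$. Inside the model, the answer is negative: approximating the minimum within a small constant is NP-hard, even if the true scores are supplied (Proposition 1).

Outside the model, the answer is positive. I construct scores $\hat\pi$, without using outcomes, such that for arbitrary true scores

$$
\mathbb E\,\mathrm{KL}(\hat\pi)\le \min_{\text{logistic }p}\mathrm{KL}(p)+Ce^{6\Lambda}\binom{d+k}{k}\frac{\log n}{n},\qquad k=\lceil 6\Lambda\rceil+5 .
$$

For fixed $\Lambda$, the running time is polynomial in $n$ and $d$ (Proposition 2). If the index is confined to $[-\Lambda,0]$, as is natural for surveys with low response rates, then $k=2$ suffices.

The method also removes the need to choose a loss or a link. Fix the interval of fitted scores, and fix bounds on the smoothness and nondegeneracy of links and criteria. One set of weights, computed in polynomial time, then matches the best model for every such link under every such criterion, up to a vanishing remainder (Proposition 3). This covers DBW, likelihood, calibration and squared error together. To my knowledge, the result is new even for squared error alone.

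The key idea concerns how accurately a nonconvex loss must be approximated. Earlier methods approximate the link uniformly by a polynomial, so the degree grows with the desired accuracy. I use the fact that a competing score incurs a quadratic penalty for differing from the estimated one. The approximation error only has to be smaller than this penalty. It is therefore enough to approximate a *second derivative* to a *fixed* accuracy.

Section 2 gives an example. Section 3 presents the method, its guarantees, and its relation to earlier work. Section 4 shows that, for large $\Lambda$ and $d$, statistical query algorithms need an exponent of order $\Lambda$.

## 2. A numerical example

Let $X$ take the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, and let the true response probabilities be $0.1,0.9,0.1$. The working model is logistic in $X$ with an intercept. The imbalance of weights $w$ is $\mathbb E[\pi w-1-\log(\pi w)]$.

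In the population, maximum likelihood and calibrated weighting both return the constant weight $2$, whose imbalance is $0.511$. This fit is also a stationary point of the DBW loss, so the difference-of-convex algorithm does not move if started there. Yet the model contains weights close to $(9.98,1.13,1.00)$, whose imbalance is $0.350$. Their mirror image does equally well.

### 2.1 Intuition: detecting an improvement rather than finding it

Reaching either better fit requires choosing a sign for the slope. With many covariates such choices interact, and they can encode a maximum cut problem.

It is much easier to detect that the constant weight can be improved. It leaves the weighted mean of $X^2$ at $0.1$, against $0.5$ in the target. A method that may leave the model can correct this without choosing a sign.

Section 3 shows that this is general. Whenever a logistic model in the permitted range beats the current scores, the residuals correlate with a polynomial of bounded degree whose coefficients may depend on the current score.

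## 3. Proposed methodology

### 3.1 Setup

Condition on covariates $X_1,\dots,X_n\in\mathbb R^d$, where $n\ge2$ and redundant columns have been removed. The pairs $(R_i,Y_i)$ are independent across units. The response indicator $R_i$ is Bernoulli with mean $\pi_i\in(0,1)$ and is independent of the outcome $Y_i$. No model is assumed for the $\pi_i$.

A *criterion* is a continuous function $\omega>0$ on $(0,1)$. It defines a loss and a Bregman divergence,

$$
\ell_\omega(r,p)=\int_{1/2}^p(s-r)\,\omega(s)\,ds,\qquad
B_\omega(\pi,p)=\int_p^\pi(\pi-s)\,\omega(s)\,ds=\ell_\omega(\pi,p)-\ell_\omega(\pi,\pi).
$$

For a vector of scores $p$, write

$$
\mathcal L_\omega(p)=\frac1n\sum_i\ell_\omega(R_i,p_i),\qquad \mathcal B_\omega(p)=\frac1n\sum_iB_\omega(\pi_i,p_i).
$$

Maximum likelihood has $\omega(s)=1/\{s(1-s)\}$, calibrated weighting has $\omega(s)=1/\{s^2(1-s)\}$, and squared error has constant $\omega$.

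DBW has $\omega(s)=s^{-2}$, and for it I omit the subscript. Its loss is $r/p+\log p$, up to a term free of $p$. Its average divergence is

$$
\mathrm{KL}(p)=\frac1n\sum_i\Big(\frac{\pi_i}{p_i}-1-\log\frac{\pi_i}{p_i}\Big),
$$

which is equation (3) of Katsumata (2024) divided by $n$.

Fix an interval $V=[v_-,v_+]\subset(0,1)$. A *link* is a strictly increasing function $a:V\to\mathbb R$, and its model is

$$
\mathcal M_a=\{p\in V^n:\ a(p_i)=X_i^{T}\beta\text{ for all } i,\text{ for some }\beta\in\mathbb R^d\}.
$$

Call $\hat\pi$ *sequential* if each $\hat\pi_i$ depends only on the covariates and $R_1,\dots,R_{i-1}$. The loss is affine in $r$, so for sequential $\hat\pi$ and fixed $p$,

$$
\mathbb E[\mathcal L_\omega(\hat\pi)-\mathcal L_\omega(p)]=\mathbb E\,\mathcal B_\omega(\hat\pi)-\mathcal B_\omega(p).\tag{1}
$$

For DBW, $B(v,p)\ge(v-p)^2/2$. Also, $\operatorname{expit}'\ge e^{-\Lambda}/4$ on $[-\Lambda,\Lambda]$. Hence

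$$
B(\operatorname{expit}t,\operatorname{expit}\eta)\ge\alpha_\Lambda(\eta-t)^2\quad\text{for }|t|,|\eta|\le\Lambda,\qquad \alpha_\Lambda=e^{-2\Lambda}/32.\tag{2}
$$

Running times of the proposed method count real arithmetic operations, including exponentials, logarithms and square roots. Unless stated otherwise, $C$ is an absolute constant that may change between appearances.

### 3.2 Problems in fitting the logistic model

Some restriction on the fitted scores is needed for the DBW minimizer to exist. Suppose that the model has an intercept and one nonrespondent lies outside the convex hull of the respondents. Take an index that is positive on all respondents and negative on that unit. Scaling it up sends the sample loss to $-\infty$.

Restricting the index restores existence, but not tractability. Put

$$
\varphi_r(\eta)=r(1+e^{-\eta})-\log(1+e^{-\eta}),
$$

and consider, for rational inputs $X_i$ and $r_i\in[0,1]$, the problem

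$$
\min_\beta\ \frac1n\sum_i\varphi_{r_i}(X_i^T\beta)\quad\text{subject to }|X_i^T\beta|\le\Lambda\text{ for all }i.\tag{3}
$$

With $r_i=R_i$, the objective is the sample DBW loss. With $r_i=\pi_i$, it is $\mathrm{KL}$ up to a constant.

**Proposition 1** (Hardness inside the model): Fix a rational $\Lambda>0$ and let $u=\operatorname{expit}\Lambda$.

(a) Problem (3) is convex if every $r_i\ge u^2$.

(b) For each rational $r_0\in[0,u^2)$, there is $c>0$ such that finding a feasible $\beta$ within $c$ of the minimum is NP-hard. This holds even if the model has an intercept and every $r_i\in[r_0,u]$. It also holds if every $r_i\in\{0,1\}$.

*Proof.* With $p=\operatorname{expit}\eta$, we have $\varphi_r'=e^{-\eta}(p-r)$ and $\varphi_r''=e^{-\eta}(r-p^2)$. This proves (a).

For (b), choose a rational $r_*<u$, and put $t_*=\operatorname{logit}r_*$ and $h=\Lambda-t_*$. Take $r_*$ so close to $u$ that $t_*>0$ and $\operatorname{expit}(t_*-h)^2>r_0$. Then $\varphi=\varphi_{r_0}$ is strictly concave on $[t_*-h,t_*+h]$, so

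$$
g=2\varphi(t_*)-\varphi(t_*+h)-\varphi(t_*-h)>0 .
$$

Take a graph with $N$ vertices, $m$ edges and no isolated vertex. Let $\beta=(t,z_1,\dots,z_N)$, where $t$ is the intercept. Create the following units:

- for each vertex $j$, two units with indices $t\pm z_j$ and $r=r_0$;
- for each edge $jl$, two units with indices $t\pm(z_j-z_l)/2$ and $r=r_0$;
- $Wn_0$ units with index $t$ and $r=r_*$, where $n_0=2N+2m\le6m$ and $W$ is a constant integer chosen below.

Feasibility means $|z_j|\le\Lambda-|t|$ for every $j$.

Given a feasible point, replace $t$ by $t_*$ and clip each $z_j$ to $[-h,h]$. Each of the first $n_0$ indices moves by at most $2|t-t_*|$, and $|\varphi'|\le e^\Lambda$. By (2), the total loss increases by at most

$$
n_0\{2e^\Lambda|t-t_*|-W\alpha_\Lambda(t-t_*)^2\}\le \frac{n_0e^{2\Lambda}}{W\alpha_\Lambda}.
$$

Choose $W$ so that this is at most $gm/200$.

At $t=t_*$, the loss is concave in $z$, so it is minimized on $\{-h,h\}^N$. There its value is

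$$
Wn_0\varphi_{r_*}(t_*)+n_0\varphi(t_*)-gN-g\cdot\operatorname{cut}(z),
$$

where $\operatorname{cut}(z)$ counts the edges whose endpoints have opposite signs.

Let $c=g/\{1200(W+1)\}$, so that $cn\le gm/200$. Evaluating the average loss of a $c$-optimal point to a fixed precision then gives the size of the maximum cut within $m/100$. The maximum cut is at least $m/2$, so this approximates it within a factor $49/51$. Approximating it within any fixed factor above $16/17$ is NP-hard (Håstad, 2001).

For binary inputs, replace each unit by a fixed number of copies whose responses average to $r_i$. The objective is unchanged. □

Replicating all units makes $n$ as large a polynomial in $d$ as desired. Thus a large sample does not remove the difficulty.

### 3.3 Sequential balancing

The method balances a finite collection of features. A *dictionary* is a list $(f_j,k_j)_{j\le J}$ of Lipschitz functions $f_j:V\to[-1,1]$ and integers $0\le k_j\le k$, together with a bound $G\ge1$. It represents the functions

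$$
q(\eta,v)=\sum_{j=1}^J\theta_jf_j(v)\,\eta^{k_j},\qquad|\theta_j|\le G .
$$

A function $q$ is a *$(\gamma,\varepsilon)$-certificate* for $(\omega,a)$ if, for all $p,v\in V$ and $r\in\{0,1\}$,

$$
\ell_\omega(r,v)-\ell_\omega(r,p)\le(r-v)\,q(a(p),v)-\gamma\,q(a(p),v)^2+\varepsilon,\tag{4}
$$

$$
q(a(p),v_-)\ge0\ge q(a(p),v_+).\tag{5}
$$

When $\varepsilon=0$, condition (5) follows from (4). Indeed, the left side of (4) is nonnegative for $(r,v)=(1,v_-)$ and for $(r,v)=(0,v_+)$.

Transform the covariates linearly into $Z_i$ with $\sum_iZ_iZ_i^T=I$, so that $\|Z_i\|\le1$. Let $Z^{(j)}$ be the vector of monomials of degree $j$, scaled so that $\langle Z^{(j)},b^{(j)}\rangle=(Z^Tb)^j$. Define

$$
\Phi_i(v)=J^{-1/2}\big(f_j(v)Z_i^{(k_j)}\big)_{j\le J}\in\mathbb R^D,\qquad D=\sum_j\binom{d+k_j-1}{k_j}.
$$

Then $\|\Phi_i(v)\|\le1$. Given a bound $\Lambda$ on the links, put $T=JG(1+\Lambda\sqrt n)^k$.

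**Algorithm** (Sequential balancing). Start with $S_0=0$ and $A_0=T^{-2}I$. For $i=1,\dots,n$, let

$$
F_i(v)=\Phi_i(v)^TA_{i-1}^{-1}S_{i-1},
$$

and apply the first of these rules that fits.

1. If $F_i(v_+)\ge0$, set $\hat\pi_i=v_+$ and $\tilde R_i=0$.
2. If $F_i(v_-)\le0$, set $\hat\pi_i=v_-$ and $\tilde R_i=1$.
3. Otherwise, use bisection to find $\hat\pi_i\in V$ with $|F_i(\hat\pi_i)|\le1/n$, and set $\tilde R_i=R_i$.

Then, with $\phi_i=\Phi_i(\hat\pi_i)$, update

$$
S_i=S_{i-1}+(\tilde R_i-\hat\pi_i)\phi_i,\qquad A_i=A_{i-1}+\phi_i\phi_i^T .
$$

The weight of unit $i$ is $1/\hat\pi_i$. The vector $S_i$ records accumulated imbalance, and each score is chosen so that the next contribution does not reinforce it. The estimate is sequential.

Updating $A_i^{-1}$ costs $O(D^2)$ operations. Since $\|A_{i-1}^{-1}S_{i-1}\|\le nT^2$, bisection takes $O(\log(nT\Gamma))$ steps, where $\Gamma\ge1$ bounds the Lipschitz constants of the $f_j$. In the applications below, $\log(T\Gamma)=O(\log n)$ once the range and smoothness bounds are fixed. The total cost is then $O(nD^2\log n)$.

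**Lemma 1** (From certificates to loss bounds): Suppose that $|a|\le\Lambda$ and that the dictionary represents a $(\gamma,\varepsilon)$-certificate for $(\omega,a)$, with $0<\gamma\le1$. Then, for every response vector and every $p\in\mathcal M_a$,

$$
\mathcal L_\omega(\hat\pi)-\mathcal L_\omega(p)\le\varepsilon+\frac1n\Big\{1+\frac{2+D\log(1+nT^2)}{4\gamma}\Big\}.
$$

*Proof.* Put $e_i=\tilde R_i-\hat\pi_i$. Under each rule, $e_iF_i(\hat\pi_i)\le1/n$. The Sherman–Morrison formula gives

$$
e_i\phi_i^TA_i^{-1}S_{i-1}=\frac{e_iF_i(\hat\pi_i)}{1+\phi_i^TA_{i-1}^{-1}\phi_i}\le\frac1n .
$$

Since $A_i\succeq A_{i-1}$ and $|e_i|\le1$, it follows that

$$
S_i^TA_i^{-1}S_i\le S_{i-1}^TA_{i-1}^{-1}S_{i-1}+\frac2n+\phi_i^TA_i^{-1}\phi_i .
$$

The last term equals $1-\det A_{i-1}/\det A_i$, which is at most $\log(\det A_i/\det A_{i-1})$. Summing gives

$$
S_n^TA_n^{-1}S_n\le2+D\log(1+nT^2).\tag{6}
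$$

Now write $a(p_i)=Z_i^Tb$. Then $\|b\|^2=\sum_ia(p_i)^2\le n\Lambda^2$. The vector $\vartheta=J^{1/2}(\theta_jb^{(k_j)})_j$ therefore has norm at most $T$, and

$$
q_i:=q(a(p_i),\hat\pi_i)=\vartheta^T\phi_i .
$$

By (5), $(R_i-\hat\pi_i)q_i\le e_iq_i$ under each rule. Hence

$$
\sum_i\{(R_i-\hat\pi_i)q_i-\gamma q_i^2\}
\le\vartheta^TS_n-\gamma\,\vartheta^TA_n\vartheta+\gamma T^{-2}\|\vartheta\|^2
\le\frac{S_n^TA_n^{-1}S_n}{4\gamma}+1 .
$$

Combining this with (4) and (6) proves the lemma. □

### 3.4 Matching the best logistic weights

It remains to find certificates of bounded degree. Given $(\omega,a)$, define $H$ on the interval $a(V)$ by $H(a(p))=\int_{1/2}^p\omega$. Write $\eta=a(p)$ and $t=a(v)$. Splitting $s-r=(v-r)-(v-s)$ in the definition of the loss gives

$$
\ell_\omega(r,v)-\ell_\omega(r,p)=(r-v)\{H(\eta)-H(t)\}-B_\omega(v,p).\tag{7}
$$

The next lemma uses the last term to absorb the whole approximation error.

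**Lemma 2** (Exact certificates from a fixed approximation): Suppose that $H$ is twice continuously differentiable and $B_\omega(v,p)\ge\alpha(\eta-t)^2$ on $V^2$, with $\alpha>0$. Let $P$ be a polynomial with $|P''-H''|\le\alpha$ on $a(V)$. Let $M\ge\max|H'|+\alpha\operatorname{length}(a(V))/2$. Then

$$
q(\eta,v)=P(\eta)-P(t)+\{H'(t)-P'(t)\}(\eta-t)\tag{8}
$$

is a $(\gamma,0)$-certificate with $\gamma=\alpha/(2M^2)$.

*Proof.* Taylor's theorem applied to $P-H$ at $t$ gives

$$
|q-\{H(\eta)-H(t)\}|\le\alpha(\eta-t)^2/2 .
$$

In particular, $|q|\le M|\eta-t|$. Since $|r-v|\le1$, the right side of (7) is at most

$$
(r-v)q-\alpha(\eta-t)^2/2\le(r-v)q-\gamma q^2 .\qquad\square
$$

**Proposition 2** (Optimal distribution balance in polynomial time): Let $\Lambda>0$, and take either

(a) $V=[\operatorname{expit}(-\Lambda),\operatorname{expit}\Lambda]$ and $k=\lceil6\Lambda\rceil+5$, or

(b) $V=[\operatorname{expit}(-\Lambda),1/2]$ and $k=2$.

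Put $D=\binom{d+k}{k}$ and $\delta_n=Ce^{6\Lambda}D\log n/n$. With a suitable dictionary, sequential balancing satisfies, for every $p\in\mathcal M_{\rm logit}$,

$$
\mathcal L(\hat\pi)\le\mathcal L(p)+\delta_n\quad\text{for every response vector,}
$$

$$
\mathbb E\,\mathrm{KL}(\hat\pi)\le\mathrm{KL}(p)+\delta_n\quad\text{for every }\pi .
$$

For fixed $\Lambda$, it uses $O(nD^2\log n)$ operations.

*Proof.* Here $H(\eta)=1-e^{-\eta}$. Let $\alpha=\alpha_\Lambda$ as in (2).

*Certificate for (a).* Let $P$ be the Taylor polynomial of $H$ of degree $k$ at zero. Using $\Lambda^j/j!\le e^{e\Lambda-j}$,

$$
|P''-H''|\le\frac{e^\Lambda\Lambda^{k-1}}{(k-1)!}\le e^{(e-5)\Lambda-4}\le\alpha\quad\text{on }[-\Lambda,\Lambda].
$$

Lemma 2 applies with $M=2e^\Lambda$ and gives $\gamma=e^{-4\Lambda}/256$.

*Certificate for (b).* Fix $v$, and for $r\in\{0,1\}$ define

$$
U_r(\eta)=\frac{\ell(r,v)-\ell(r,p)}{r-v},\qquad p=\operatorname{expit}\eta .
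$$

Condition (4) with $\varepsilon=0$ reads $(r-v)(q-U_r)\ge\gamma q^2$.

Both functions vanish at $t$ and have slope $e^{-t}$ there. On $[-\Lambda,0]$ they satisfy $|U_r'|\le2e^\Lambda$, and

$$
U_0''=-\frac{p(1-p)}{v}\ \text{ is nonincreasing},\qquad
U_1''=\frac{p(1-p)-e^{-\eta}}{1-v}\ \text{ is nondecreasing}.
$$

Write $U_r(\eta)=e^{-t}(\eta-t)+u_r(\eta)(\eta-t)^2$, where

$$
u_r(\eta)=\int_0^1(1-y)\,U_r''(t+y(\eta-t))\,dy .
$$

Then $u_0$ is nonincreasing and $u_1$ is nondecreasing. By (7), $U_0-U_1=B(v,p)/\{v(1-v)\}$. By (2) and continuity, this gives $u_0-u_1\ge4\alpha$.

Set $\kappa=\{u_0(0)+u_1(0)\}/2$ and $q=e^{-t}(\eta-t)+\kappa(\eta-t)^2$. Monotonicity gives

$$
U_1+2\alpha(\eta-t)^2\le q\le U_0-2\alpha(\eta-t)^2\quad\text{on }[-\Lambda,0].
$$

It follows that $|q|\le2e^\Lambda|\eta-t|$. Since $|r-v|\ge e^{-\Lambda}/2$, condition (4) holds with $\gamma=e^{-5\Lambda}/128$.

*Conclusion.* In both cases $q=\sum_{j=0}^kc_j(v)\eta^j$. The explicit formulas show that the $c_j$ and their Lipschitz constants are bounded by $G=Ce^{C\Lambda}$. Use the dictionary $(c_j/G,j)_{0\le j\le k}$, whose dimension is $D$. Then $\log(1+nT^2)\le Ce^\Lambda\log n$. Lemma 1 with $\gamma=e^{-5\Lambda}/256$ gives the first bound, and (1) gives the second. □

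The method can also produce weights for new units. Suppose that units are independent and identically distributed with $\|X\|\le1$. Compare with coefficients for which $\|\beta\|\le B_0$, where $B_0\ge1$, and whose index lies in the permitted range almost surely. Take $Z_i=X_i$ and replace $\Lambda\sqrt n$ by $B_0$ in $T$. The proof is unchanged, with $\log(nB_0)$ in place of $\log n$.

The rule for unit $i$ is now a function $\hat\pi_i(x)$ that is independent of that unit. Because $\pi w-1-\log(\pi w)$ is convex in $w$, the average $\bar w(x)=n^{-1}\sum_i1/\hat\pi_i(x)$ obeys the same bound for the population divergence.

### 3.5 Matching every smooth link under every smooth criterion

For $L\ge1$, call $(\omega,a)$ *$L$-regular* if, on $V$:

- $\omega\ge1/L$ and $a'\ge1/L$;
- $\omega,\omega',\omega''$ and $a,a',a'',a'''$ are continuous and at most $L$ in absolute value.

For fixed $V$ and large enough $L$, this includes every criterion in Section 3.1, paired with the logit, probit, complementary log-log or logarithmic link. The last of these is the implicit link of entropy balancing.

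**Proposition 3** (One weighting for all criteria and links): Fix $V$ and $L$. There are constants $k=k(L)$ and $C=C(V,L)$, and one sequential estimate $\hat\pi$ computable in time polynomial in $n$ and $d$, with the following property. For every response vector, every $L$-regular pair $(\omega,a)$ and every $p\in\mathcal M_a$,

$$
\mathcal L_\omega(\hat\pi)-\mathcal L_\omega(p)\le C\Big\{\frac{d^k\log n}{n}+\Big(\frac{d\log n}{n}\Big)^{2/3}\Big\}.
$$

The same bound holds for $\mathbb E\,\mathcal B_\omega(\hat\pi)-\mathcal B_\omega(p)$, for every $\pi$.

*Proof.* Constants in this proof depend only on $V$ and $L$.

For an $L$-regular pair, $B_\omega(v,p)\ge\alpha(\eta-t)^2$ with $\alpha=1/(2L^3)$. Since $H'(a(v))=\omega(v)/a'(v)$, we have $|H'|\le L^2$. The derivatives $H''$ and $H'''$ are also bounded in terms of $L$ alone.

Extend $H''$ to $[-L,L]$ by keeping it constant beyond the ends of $a(V)$. Jackson's theorem states that a function with Lipschitz constant $A$ on $[-L,L]$ is uniformly within $O(AL/j)$ of a polynomial of degree $j$. Thus there is $P$, of degree at most $k=k(L)$, with $|P''-H''|\le\alpha$ and $P(0)=P'(0)=0$. Its degree and its values on $[-L,L]$ are bounded, so its coefficients are bounded as well.

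Lemma 2 with $M=2L^2$ gives a certificate with $\gamma=1/(16L^7)$. It has the form

$$
q(\eta,v)=P(\eta)+c_1(v)\eta+c_0(v),
$$

where

$$
c_1(v)=\frac{\omega(v)}{a'(v)}-P'(a(v)),\qquad c_0(v)=-P(a(v))-a(v)c_1(v).
$$

The functions $c_0,c_1$ and their second derivatives are bounded by $C$.

Replace $c_0$ and $c_1$ by their piecewise linear interpolants at $N+1$ equally spaced points of $V$, including both endpoints. The resulting function $\tilde q$ is within $C/N^2$ of $q$ for $|\eta|\le L$, and it equals $q$ at $v_\pm$. Since $q$ is bounded, $\tilde q$ is a $(\gamma,C/N^2)$-certificate.

Let $h_0,\dots,h_N$ be the hat functions of this grid. Every such $\tilde q$ is a combination, with bounded coefficients, of

$$
\eta^j\quad(0\le j\le k),\qquad h_l(v),\qquad h_l(v)\eta\quad(0\le l\le N).
$$

This dictionary does not depend on $(\omega,a)$, and its dimension is at most $C(d^k+Nd)$.

Take $N=\lceil\{n/(d\log n)\}^{1/3}\rceil$. Lemma 1, with $\Lambda=L$, bounds the excess loss by

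$$
C\{N^{-2}+(d^k+Nd)\log n/n\},
$$

which gives the claim. The running time is $O(nD^2\log n)$, and (1) gives the last statement. □

If only a fixed finite list of pairs is of interest, their functions $c_0$ and $c_1$ can be put directly into the dictionary. The term of order $(d\log n/n)^{2/3}$ then disappears.

### 3.6 Bounding the bias and the mean squared error

Let $m_i=\mathbb E\,Y_i$, let $\mu=n^{-1}\sum_im_i$ be the target, and let $\hat\mu=n^{-1}\sum_iR_iY_i/\hat\pi_i$. Following Tan (2020) and Katsumata (2024), I convert the divergence into bounds on estimation error. Because the weights are sequential, these bounds account for their estimation without sample splitting.

**Proposition 4** (Bias and mean squared error): In the setting of Proposition 2, suppose that $\mathbb E\,Y_i^2\le c$ for all $i$. Let $\Delta=\min_{p\in\mathcal M_{\rm logit}}\mathrm{KL}(p)+\delta_n$. Then

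$$
|\mathbb E\hat\mu-\mu|\le\sqrt c\,\big(\sqrt{2\Delta}+2\Delta\big),\qquad
\mathbb E(\hat\mu-\mu)^2\le\frac{4c\Delta}{v_-}+\frac{2c}{nv_-^2}.
$$

*Proof.* Put $z_i=\pi_i/\hat\pi_i$ and $b=n^{-1}\sum_i|z_i-1|$. Then

$$
\hat\mu-\mu=\frac1n\sum_i(z_i-1)m_i+\frac1n\sum_i\frac{R_iY_i-\pi_im_i}{\hat\pi_i}.
$$

The first term is at most $\sqrt c\,b$ in absolute value. The second is an average of martingale differences, with mean zero and variance at most $c/(nv_-^2)$.

For $z>0$, we have $(z-1)^2\le2\max(1,z)(z-1-\log z)$. The Cauchy–Schwarz inequality therefore gives

$$
b^2\le2\,\mathrm{KL}(\hat\pi)\min(1+b,\,1/v_-).
$$

Thus $b\le\sqrt{2\mathrm{KL}(\hat\pi)}+2\mathrm{KL}(\hat\pi)$ and $b^2\le2\mathrm{KL}(\hat\pi)/v_-$. Take expectations, and apply Jensen's inequality and Proposition 2. □

### 3.7 Comparison with existing methodologies

Table 1 compares the guarantees of the closest methods.

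**Table 1.** Guarantees relative to the best model, for excess loss $\epsilon$

| Approach | Criteria | Guarantee | Cost |
|---|---|---|---|
| Difference of convex functions (Katsumata, 2024) | DBW | Stationary point | Convex steps |
| Convex fitting and single-index omnipredictors (Tan, 2020; Hu *et al.*, 2025) | Convex in the index | Leading constant one | Polynomial |
| Single-index learning (Gollakota *et al.*, 2023) | Squared error | Constant factor for bi-Lipschitz links | Polynomial |
| Polynomial or kernel approximation (Shalev-Shwartz *et al.*, 2011; Goel *et al.*, 2017) | May be nonconvex | Leading constant one | Degree grows as $\epsilon\to0$, or cost grows exponentially with a Euclidean norm bound |
| Proposition 3 | All $L$-regular pairs | Leading constant one | Polynomial for fixed $V$ and $L$ |

The assumptions differ across rows. Gollakota *et al.* need neither smooth links nor a bounded index. Kernel methods bound $\|X\|\|\beta\|$, which can grow with $d$ while $X^T\beta$ stays bounded. Without a range restriction, even constant-factor approximation is conditionally hard for related regression problems (Diakonikolas *et al.*, 2022).

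Several ingredients come from earlier work.

- The goal of one predictor for many losses is due to Gopalan *et al.* (2022a). Okoroafor *et al.* (2025) cover general losses, with efficient versions that rely on optimization oracles.
- Comparing losses through residual correlations, as in (7), follows Gopalan *et al.* (2023). Related calibration conditions appear in Gopalan *et al.* (2022b) and, for importance weights, in Gopalan *et al.* (2021).
- The algorithm combines defensive forecasting (Vovk *et al.*, 2005) with the log-determinant argument of Vovk (2001) and Azoury and Warmuth (2001).
- Proposition 1 has antecedents for sigmoidal least squares (Auer *et al.*, 1996; Šíma, 2002).

The new ingredient is the exact certificate whose degree does not depend on the target accuracy.

## 4. Limits to further improvement

The exponent in Proposition 2(a) grows linearly with $\Lambda$. This section shows that the growth is necessary for statistical query algorithms (Kearns, 1998). Such an algorithm submits functions $\psi(X,R)\in[-1,1]$ and receives arbitrary answers within a tolerance $\tau$ of their expectations. This model describes procedures that use the data through approximate moments or gradients.

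For a positive weight function $w$, put

$$
\mathcal K(w)=\mathbb E[\pi(X)w(X)-1-\log\{\pi(X)w(X)\}].
$$

Let $\mathcal K^*$ be its minimum over logistic weights with $|X^T\beta|\le\Lambda$ almost surely.

**Proposition 5** (Necessity of the exponent): There is an absolute constant $C$ such that the following holds for $\Lambda\ge C$ and $d\ge C\Lambda$. Let $X=(1,x)$, with $x$ uniform on $\{-1,1\}^{d-1}$. Suppose that a possibly randomized algorithm makes at most $Q$ queries of tolerance $\tau$. Suppose also that it returns $w$ with $\mathbb E\,\mathcal K(w)\le\mathcal K^*+e^{-\Lambda}$ whenever $1/2\le\pi\le\operatorname{expit}\Lambda$. Then

$$
Q/\tau^2\ge\{d/(C\Lambda)\}^{\Lambda/30}.
$$

*Proof.* The Fourier argument follows Blum *et al.* (1994). I apply it to nonresponse concentrated on a hidden error-correcting code.

*The instances.* Let $K=4\lfloor\Lambda/4\rfloor$, $h=3K/4$ and $s=\lceil K/25\rceil$. The binary entropy of $1/25$ is less than $1/4$. By the Gilbert–Varshamov bound, there is therefore a subspace $\mathcal T\subset\mathbb F_2^K$ of dimension $h$ whose nonzero elements have weight at least $s$. Identify its elements with subsets of $\{1,\dots,K\}$, and write $\chi_U(z)=\prod_{j\in U}z_j$. The function

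$$
I(z)=2^{-h}\sum_{U\in\mathcal T}\chi_U(z)
$$

takes only the values $0$ and $1$, and $I(1,\dots,1)=1$.

Form $K$ disjoint blocks of $N=\lfloor(d-1)/K\rfloor$ coordinates. Let $S$ select one coordinate uniformly from each block. Define the nonresponse probability

$$
1-\pi_S(x)=y_S(x)=\{I(x_S)+2^{-h}\}/4 .
$$

For large $\Lambda$, the score $\pi_S$ lies in the required range. Write $y_S=\bar y+g_S$, where $\bar y=2^{-h-1}$ and $g_S$ has mean zero.

For each nonempty $U\in\mathcal T$, the character $\chi_U(x_S)$ is uniform over $N^{|U|}\ge N^s$ orthonormal characters. The Cauchy–Schwarz inequality and Parseval's identity give

$$
\mathbb E_S\langle f,g_S\rangle^2\le N^{-s}\|f\|_2^2\quad\text{for every }f.\tag{9}
$$

*A good logistic fit exists.* Up to a term free of $w$, the divergence under $\pi_S$ is

$$
J_S(w)=\mathbb E[w-1-\log w-y_S(w-1)].
$$

Let $j(x)$ count the negative coordinates of $x_S$, and take $w=1+o$ with

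$$
o(x)=\tfrac14(4/5)^K2^{-j(x)} .
$$

The index $-\log o$ is affine in $x$. It lies in $[0,\log4+K\log(5/2)]$, which is contained in $[-\Lambda,\Lambda]$ for large $\Lambda$.

We have $\mathbb E\,o^2=(2/5)^K/16$. The event $j(x)=0$ alone gives $\mathbb E[y_So]\ge(2/5)^K/16$. Since $o-\log(1+o)\le o^2/2$,

$$
J_S(1+o)\le-(2/5)^K/32.\tag{10}
$$

*Few queries cannot match it.* Fix the algorithm's random choices. Run it with the exact answers for the constant score $1-\bar y$, and call its output $w_0$.

Under $\pi_S$, the expectation of a query changes by $\langle\psi(\cdot,0)-\psi(\cdot,1),g_S\rangle$. By (9) and Markov's inequality, all the answers remain valid on a set $\mathcal S$ of probability at least $1-\zeta$, where

$$
\zeta=4Q/(\tau^2N^s).
$$

Let the oracle give these answers whenever they are valid. The output is then $w_0$ for every $S\in\mathcal S$.

Suppose that $\zeta\le1/2$, and let $\bar g$ be the average of $g_S$ over $\mathcal S$. Applying (9) to $f=\bar g$ gives $\|\bar g\|_2^4\le2N^{-s}\|\bar g\|_2^2$. Hence $\|\bar g\|_2^2\le2N^{-s}\le\bar y^2$ when $C$ is large.

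For $0\le y\le1/2$,

$$
\min_{w>0}\{w-1-\log w-y(w-1)\}=y+\log(1-y)\ge-y^2 .
$$

Thus the average of $J_S(w_0)$ over $\mathcal S$ is at least $-\mathbb E(\bar y+\bar g)^2\ge-2\bar y^2$. Outside $\mathcal S$, every output has $J_S\ge-1/4$. Average over $S$ and the algorithm's random choices, and use the assumed guarantee with (10). This gives

$$
-2\bar y^2-\zeta/4\le-(2/5)^K/32+e^{-\Lambda}.
$$

Both $2^{-3/2}$ and $e^{-1}$ are less than $2/5$. For large $\Lambda$, it follows that $\zeta\ge(2/5)^K/16$. This inequality also holds if $\zeta>1/2$. Therefore

$$
Q/\tau^2\ge N^s(2/5)^K/64 .
$$

Finally, $K\le25s$, $s\ge\Lambda/30$ and $N\ge d/(2\Lambda)$. These give the stated bound when $C$ is large enough. □

For these covariates, $|X^T\beta|\le\Lambda$ implies $\|\beta\|\le\Lambda$. After rescaling $X$ by $d^{-1/2}$, the averaged weights of Section 3.4 reach the same accuracy with $(Cd/\Lambda)^{C\Lambda}$ observations and operations. The two bounds have the same form and differ in their constants.

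## 5. Conclusions

Distribution balancing poses two computational problems: finding the best logistic coefficients, and finding weights that balance as well as they do. With a bounded index, the first is NP-hard and the second can be solved in polynomial time, whatever the true propensity scores are. Under fixed smoothness and nondegeneracy bounds, one weighting solves the second problem for all criteria and links together.

These results are theoretical. The constants are not optimized, and the degree in Proposition 2(a) is too large for routine use, although case (b) needs only quadratic features. The weights depend on the order of the units and are not exactly normalized. Proposition 5 applies only to statistical query algorithms.

Two questions remain open. The first is the smallest degree of a certificate for a given interval, which would determine how far the method can be made practical. The second is whether exact certificates exist for models with several indices, where the construction in Lemma 2 does not apply.
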